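\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[left=1in,top=1in,right=1in,bottom=1in,nohead]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Critical exponents for linear classifiers beyond capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The empirical measurement of Vapnik-Chervonenkis (VC) dimension assumes that
  the best fit to random labels follows a universal curve, calibrated on linear
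  classifiers. Up to the capacity of $2d$ points in $\R^d$, Cover's theorem
  makes that curve the same for every input density. We determine how it can
  behave just beyond capacity. On $2d(1+\delta)$ points, the least training
  error can be of order $\delta^\gamma$ for every $\gamma\in[1,2]$, and for no
  other $\gamma$. In particular, the counting bound for arbitrary VC classes is
  attained by linear classifiers up to a factor $\log(1/\delta)$, and no
  calibration curve serves all input densities. The proofs relate training
  errors to last-passage percolation. They also show that halfspaces with $k$
  exceptions have VC dimension $2d+2k+\widetilde\Theta(\sqrt{dk})$ for
  $\sqrt d\ll k\ll d^2$. Up to a logarithmic factor, this gives the next term
  in Larman's problem on Radon partitions with tolerance.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

One way to learn how badly a family of classifiers can overfit is to give it
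pure noise. Let $\F$ be a class of functions from $\R^d$ to $\{-1,1\}$. For
points $x_1,\ldots,x_N$ with labels $y_1,\ldots,y_N$, write
\begin{equation*}
  \err_N=\min_{f\in\F}\#\{i: f(x_i)\neq y_i\}.
\end{equation*}
The points are \emph{shattered} if $\err_N=0$ for every choice of labels, and
the VC dimension $h^*$ is the size of the largest shattered set. Random labels
give a companion quantity that can be simulated.

\begin{definition}[Deviation curve]
  Draw $2n$ points independently from a distribution $\nu$, and label them by
  independent fair coins. The \emph{deviation curve} of $\F$ under $\nu$ is
  $\xi(n)=1-\E[\err_{2n}]/n$.
\end{definition}

Thus $1-\xi(n)$ is twice the expected least error rate. \citet{VLL} proposed
that $\xi(n)\approx\Phi(n/h^*)$ for a single function $\Phi$. They fitted $\Phi$
on linear classifiers and inverted it to measure VC dimension. \citet{MSS}
derived concentration inequalities and risk bounds for the resulting estimate,
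taking the equality $\xi(n)=\Phi(n/h^*)$ as their starting point. Both papers
lead to the same question. How much of the curve does the dimension determine?

We study this question for the calibration class itself, the linear classifiers
$x\mapsto\operatorname{sign}\langle\theta,x\rangle$ with $\theta\ne0$, for which
$h^*=d$. Here there is good reason to expect universality. \citet{Cover} showed
that any $N$ points in general position admit exactly
\begin{equation}
  \label{eq:cover}
  2\sum_{j<d}\binom{N-1}{j}
\end{equation}
linear labelings. So, whatever the input density, random labels can be fitted
perfectly up to about $2d$ points and no further.

Much less is known on $2d(1+\delta)$ points. For Gaussian inputs, the formula of
\citet{GD}, shown by \citet{Stojnic} to be a valid lower bound, forces an error
rate of order at least $\delta/\log(1/\delta)$. Universality results such as
those of \citet{Gerace} concern convex losses and restricted families of input
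distributions. For a general distribution, or a general class of VC dimension
$d$, counting labelings gives only the far smaller lower bound
$\delta^2/\log(1/\delta)$. That argument would be tight only if the labelings
were spread through the cube almost as evenly as the words of a good covering
code. We show that linear labelings can be spread this evenly.

We have two main results. For a sequence $\nu=(\nu_d)$ of distributions on
$\R^d$, let $\underline\xi_\nu(\tau)$ and $\overline\xi_\nu(\tau)$ be the lower
and upper limits of $\xi(\lfloor\tau d\rfloor)$ as $d\to\infty$. The first
theorem identifies all the possible exponents at capacity.

\begin{theorem}
  \label{thm:main}
  Let $\F$ be the linear classifiers on $\R^d$, and let $0<\delta\le1/2$.
  \begin{enumerate}
  \item[(a)] If each $\nu_d$ has a density, then $\underline\xi_\nu(\tau)=1$ for
    $\tau\le1$, and
    \begin{equation*}
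      \frac{c\,\delta^2}{\log(1/\delta)}\le 1-\overline\xi_\nu(1+\delta)
      \le 1-\underline\xi_\nu(1+\delta)\le\delta .
    \end{equation*}
    The leftmost inequality holds for all classes of VC dimension $d$ and all
    distributions.
  \item[(b)] For every $\gamma\in[1,2]$, the distributions $\nu^\gamma$ of
    Algorithm~\ref{alg:gen} have densities and satisfy
    \begin{equation*}
      c_\gamma\delta^\gamma\le 1-\overline\xi_{\nu^\gamma}(1+\delta)
      \le 1-\underline\xi_{\nu^\gamma}(1+\delta)\le C_\gamma\delta^\gamma .
    \end{equation*}
  \item[(c)] For every $\tau>1$,
    \begin{equation*}
      \overline\xi_{\nu^1}(\tau)<\frac{\sqrt{2\tau-1}}{\tau}
      \le\underline\xi_{\nu^2}(\tau).
    \end{equation*}
  \end{enumerate}
\end{theorem}

Part (a) is a routine consequence of counting, and we include it to show that
(b) exhausts the possible exponents. Part (c) says that two of the curves,
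which agree up to capacity, disagree everywhere beyond it.

The fit achieved under $\nu^2$ turns out to hold for all labelings at once. It
therefore says something about VC dimension itself.

\begin{definition}[VC dimension with exceptions]
  Let $V(d,k)$ be the VC dimension of the class of functions on $\R^d$ that
  differ at no more than $k$ points from some affine classifier
  $\operatorname{sign}(\langle\theta,x\rangle+b)$.
\end{definition}

\begin{theorem}
  \label{thm:exceptions}
  Let $d,k\to\infty$ with $k/\sqrt d\to\infty$ and $k/d^2\to0$. Then
  \begin{equation*}
    (\sqrt8-o(1))\sqrt{dk}\;\le\; V(d,k)-2d-2k\;\le\; C\sqrt{dk\log(2+d/k)} .
  \end{equation*}
  The upper bound remains true if the affine classifiers are replaced by any
  class of VC dimension $d+1$.
\end{theorem}

In geometric language, $V(d,k)+1$ is the least $N$ such that any $N$ points of
$\R^d$ can be split into two parts whose convex hulls still meet after any $k$
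points are deleted. This number has been studied since \citet{Larman}. Up to
additive constants, the general lower bounds we know of are $2d+k$ for $k\ge2$
\citep{GCL} and $2k+d$ \citep{Sob15}. Upper bounds by random partitions are due
to \citet{Sob18}, and ours uses the same idea. The contribution of
Theorem~\ref{thm:exceptions} is the lower bound, above all for $k\le d$. In that
range each exception is worth about $\sqrt{d/k}$ points, where the earlier
bounds give it a constant number. For $k\ge d$ the two sides of the theorem
match up to a constant. For $k\ll d$ a logarithmic gap remains, which we have
not closed.

Section~\ref{sec:estimation} recalls the estimator, defines our distributions,
and states what Theorem~\ref{thm:main} means for calibration. The proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists what is left
open. Table~\ref{tab:constants} collects the notation.

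\begin{table}[t]
  \centering
  \caption{Notation}
  \begin{tabular}{|cl|}
    \hline\hline
    Symbol & Meaning\\
    \hline
    $N$, $k$ & the number of points, and the number of errors allowed\\
    $\tau=1+\delta$ & the limit of $n/d$, where $N=2n$\\
    $s=(s_{ij})$ & an array of signs, with rows for points and columns for coordinates\\
    $z\preceq z'$ & the order on states in Definition~\ref{def:stair}\\
    $G_i(z)$ & the least state at or above $z$ that predicts $y_i$\\
    $L(p,q)$ & the last-passage time in \eqref{eq:lpp}\\
    $\beta$ & $(2-\gamma)/(\gamma-1)$, so that $\gamma=(2+\beta)/(1+\beta)$\\
    $c$, $C$ & positive constants, absolute unless otherwise indicated\\
    \hline\hline
  \end{tabular}
  \label{tab:constants}
\end{table}

\section{Estimation}
\label{sec:estimation}

The experiment of \citet{VLL} draws two samples of size $n$, reverses the labels
of the second, and minimizes the number of errors on their union. The largest
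difference between the two original empirical risks is then $1-\err_{2n}/n$.
With fair labels its mean is $\xi(n)$. Averaging $m$ repetitions at each of the
design points $n_1,\ldots,n_r$ gives values $\widehat\xi(n_\ell)$, and the
estimate studied in \citep{MSS} is
\begin{equation}
  \label{eq:hhat}
  \widehat h\in\operatorname*{argmin}_{0<h\le M}\;
  \sum_{\ell=1}^r\bigl(\widehat\xi(n_\ell)-\Phi(n_\ell/h)\bigr)^2 .
\end{equation}

The user chooses how the inputs are generated. Algorithm~\ref{alg:gen} gives our
choices. It takes a point on the moment curve $(t,t^2,\ldots,t^d)$, attaches
signs to its coordinates, and perturbs their magnitudes. Given $u$ and the
signs, the output is uniform on a box, so $\nu_d^\gamma$ has a density. The
exponent $\gamma$ enters only through how soon the signs repeat.

\begin{algorithm}[t]
  \caption{Generate a point from $\nu_d^\gamma$}
  \begin{algorithmic}[1]
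    \STATE Draw $u$ uniformly from $(0,1)$.
    \STATE If $\gamma=1$, set $s_j=1$ for all $j\ge1$.
    \STATE If $\gamma=2$, let $s_1,s_2,\ldots$ be independent fair signs.
    \STATE If $1<\gamma<2$, let $P(u)$ be the least power of two that is at
    least $u^{-1/\beta}$, where $\beta=(2-\gamma)/(\gamma-1)$. Draw independent
    fair signs $s_1,\ldots,s_{P(u)}$ and repeat them periodically.
    \STATE Draw $v_1,\ldots,v_d$ independently and uniformly from $[1,2]$.
    \STATE With $A=d^3$, return $x=(s_jv_je^{Aju})_{j=1}^d$.
  \end{algorithmic}
  \label{alg:gen}
\end{algorithm}

Theorem~\ref{thm:main} shows that the equality assumed in \citep{MSS} fails for
independent samples from a density. It also shows that a different choice of
$\Phi$ cannot repair the estimator.

\begin{corollary}
  \label{cor:calibration}
  Let $n_\ell=\lfloor\tau_\ell d\rfloor$ for fixed $\tau_1,\ldots,\tau_r>0$, and
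  let $M\ge2d$. Let $\Phi$ be any nonincreasing function that is continuously
  differentiable near each $\tau_\ell$, with $\Phi'(\tau_\ell)<0$ for at least
  one $\tau_\ell>1$. Then, for linear classifiers and any numbers of repetitions
  $m=m(d)$, the ratio $\widehat h/h^*$ fails to tend to $1$ in probability under
  at least one of $\nu^1$ and $\nu^2$.
\end{corollary}

\section{Proof of results}
\label{sec:proofs}

We first reduce linear classification on our point sets to a walk through an
array of signs. The resulting configurations are the Lawrence oriented matroids
\citep{LW}. The description of their linear labelings by a walk is due to
\citet{RA}, and was used with deterministic arrays in \citep{RA,GCL}. We prove
the version we need in Lemmas~\ref{lem:greedy} and~\ref{lem:realize}. Our new
step is to take the array random, so that one changed label can redirect the
walk for a long time. The connection to last-passage percolation was suggested
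by the work of \citet{VV} on distances in a web of coalescing random walks.

Fix an array $s_{ij}\in\{-1,1\}$ with $1\le i\le N$ and $j\in\mathbb Z$. Entries
that have not been specified are set to $1$.

\begin{definition}
  \label{def:stair}
  A \emph{state} is a pair $z=(j,\sigma)$ of a column and a sign. It
  \emph{predicts} $\sigma s_{ij}$ at row $i$. Write $z\preceq z'$ if $z=z'$ or
  $z$ has a strictly smaller column than $z'$. A \emph{staircase} is a sequence
  $z_1\preceq\cdots\preceq z_N$ of states with positive columns. It gives row
  $i$ the label predicted by $z_i$, and its \emph{height} is the column of
  $z_N$.
\end{definition}

Given labels $y$, set $G_i(z)=z$ if $z$ predicts $y_i$ at row $i$. Otherwise let
$G_i(z)$ be the state in the next column that does. Each column contains exactly
one state that predicts $y_i$, so
\begin{equation}
  \label{eq:least}
  z\preceq z'\ \text{ and $z'$ predicts $y_i$ at row $i$}
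  \quad\Longrightarrow\quad G_i(z)\preceq z' .
\end{equation}

\begin{lemma}
  \label{lem:greedy}
  For any array, the number of labelings given by staircases of height at most
  $d$ is \eqref{eq:cover}. For uniformly random $y$, the least height of a
  staircase giving $y$ is distributed as $1+\Bin(N-1,1/2)$.
\end{lemma}
\begin{proof}
  Let $z_1$ be the state in column $1$ that predicts $y_1$, and let
  $z_i=G_i(z_{i-1})$. By \eqref{eq:least} and induction, this greedy staircase
  has the least height among those giving $y$. Its height is $1+|J|$, where
  $J\subseteq\{2,\ldots,N\}$ is the set of rows at which it changes column. The
  labels can be recovered in order from $(y_1,J)$, so $y\mapsto(y_1,J)$ is a
  bijection onto $\{-1,1\}\times2^{\{2,\ldots,N\}}$. Both claims follow.
\end{proof}

\begin{lemma}
  \label{lem:realize}
  Let $x_i=(s_{ij}v_{ij}e^{Aju_i})_{j=1}^d$, where $v_{ij}\in[1,2]$ and
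  $u_{i+1}-u_i\ge5/A$. The labeling given by any staircase of height at most $d$
  is linear, with no point on the separating hyperplane. If the $x_i$ are in
  general position, there are no other linear labelings.
\end{lemma}
\begin{proof}
  Let the staircase have states $(j(i),\sigma_{j(i)})$, and put $\sigma_j=1$ for
  unused columns. For $l=2,\ldots,d$ choose $t_l$ such that
  $u_i\le t_l-2.5/A$ when $j(i)<l$, and $u_i\ge t_l+2.5/A$ when $j(i)\ge l$. Set
  \[
    \theta_j=\sigma_j\exp\Bigl(-A\sum_{l=2}^jt_l\Bigr).
  \]
  The ratio of $|\theta_l|e^{Alu_i}$ to $|\theta_{l-1}|e^{A(l-1)u_i}$ is
  $e^{A(u_i-t_l)}$. This is at least $12$ for $l\le j(i)$ and at most $1/12$ for
  $l>j(i)$. Hence the terms of $\langle\theta,x_i\rangle$ with $j\ne j(i)$ have
  total magnitude at most $4/11$ of the term $j=j(i)$. The sign of the sum is
  therefore $\sigma_{j(i)}s_{i,j(i)}$. In general position,
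  Lemma~\ref{lem:greedy} and Cover's count \eqref{eq:cover} show that we have
  found all the linear labelings.
\end{proof}

Now draw $N=O(d)$ points from $\nu_d^\gamma$ and sort them by $u$. They are
almost surely in general position, and the gap condition fails with probability
at most $5N^2/d^3\to0$. So, outside an event of vanishing probability, $\err_N$
is the least number of errors made by a staircase of height at most $d$. We use
this identification from now on. Given the $u_i$, the rows of the array are
independent of each other and of the labels.

A staircase that meets a row it mispredicts can either move to a new column or
accept an error. In a random array, these two choices become the two directions
of a lattice path. Let $w(j,l)$ be independent with $\P(w=a)=2^{-a}$ for
$a\ge1$. Their mean and variance are both $2$. The \emph{last-passage times} are
\begin{equation}
  \label{eq:lpp}
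  L(j,l)=\max\{L(j-1,l),L(j,l-1)\}+w(j,l),\qquad L(0,l)=L(j,0)=0 .
\end{equation}
Equivalently, $L(j,l)$ is the largest total weight of a path from $(1,1)$ to
$(j,l)$ that increases one coordinate by one at each step.

\begin{lemma}
  \label{lem:lpp}
  Let the $s_{ij}$, $j\ge1$, be independent fair signs, and fix any labels $y$.
  With probability at least $\P(L(d,k+1)\ge N)$, some staircase of height at
  most $d$ makes at most $k$ errors.
\end{lemma}
\begin{proof}
  Extend the array by infinitely many independent rows, with arbitrary fixed
  labels. Put $T(0,l)=T(j,0)=1$. For $1\le j\le d$ and $1\le l\le k+1$, in
  lexicographic order, we define a row $T(j,l)$ and a state $z(j,l)$ in column
  $j$. They will have the following property: some staircase on the rows before
  $T(j,l)$ ends in $z(j,l)$ and makes at most $l-1$ errors.

  Let $i=\max\{T(j-1,l),T(j,l-1)\}$. There are two cases.
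  \begin{itemize}
  \item If $T(j-1,l)\ge T(j,l-1)$, take the staircase for $(j-1,l)$, which is
    empty if $j=1$. Let $z(j,l)$ be the state in column $j$ that predicts $y_i$
    at row $i$.
  \item Otherwise $l\ge2$. Take the staircase for $(j,l-1)$, let
    $z(j,l)=z(j,l-1)$, and accept an error at row $i$.
  \end{itemize}
  In both cases let $T(j,l)$ be the first row after $i$ that $z(j,l)$
  mispredicts. Assigning $z(j,l)$ to the rows $i,\ldots,T(j,l)-1$ gives the
  required staircase.

  When $z(j,l)$ has been chosen, the only entries of column $j$ that have been
  inspected lie in rows up to $i$. Therefore $T(j,l)-i$ has the law of $w(j,l)$,
  conditionally on all that came before. So $T-1$ satisfies \eqref{eq:lpp} with
  independent weights. The last staircase covers $T(d,k+1)-1$ rows.
\end{proof}

For $k=0$ the probability in Lemma~\ref{lem:lpp} is exactly Cover's. To treat
all $2^N$ labelings together we need a very small lower tail for $L$. We use two
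known facts. First, by \citet[Theorem~1.1]{Joh}, whose weights are ours minus
one, for $b\ge1$ and $\epsilon>0$,
\begin{equation}
  \label{eq:joh}
  \limsup_{q\to\infty}q^{-2}\log
  \P\bigl(L(\lfloor bq\rfloor,q)\le q(2+2b+\sqrt{8b}-\epsilon)\bigr)<0 .
\end{equation}
Second, for fixed $q$ and $p\to\infty$, the variable $(L(p,q)-2p)/\sqrt{2p}$
converges in law to some $D_q$ \citep{GW}. This limit is distributed as the
largest eigenvalue of a $q\times q$ matrix from the Gaussian unitary ensemble
\citep{Bar}, and so $D_q/\sqrt q\to2$ in probability. The next lemma combines
these facts, using the disjoint-paths argument of \citet{Kesten} for thin
rectangles.

\begin{lemma}
  \label{lem:tail}
  Let $p,q\to\infty$, with $p/q$ tending to a limit in $[0,\infty]$. For each
  $\epsilon>0$ there is $c'>0$, depending on $\epsilon$ and that limit, such
  that eventually
  \[
    \P\bigl(L(p,q)\le 2p+2q+(\sqrt8-\epsilon)\sqrt{pq}\bigr)
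    \le\exp\{-c'\min(p,q)^2\}.
  \]
\end{lemma}
\begin{proof}
  By symmetry we may assume that the limit is at least $1$. If it is finite, the
  claim follows from \eqref{eq:joh} and the monotonicity of $L$. Suppose that
  $p/q\to\infty$, and fix a small $\eta>0$.

  Put $Z=(L(p_0,q_0)-2p_0)/\sqrt{p_0q_0}$. By the second fact we can fix $q_0$
  so that $\P(Z<\sqrt8-\eta)\le\eta^2$ for all large $p_0$. Also $L(p_0,q_0)$ is
  at least a sum of $p_0$ independent nonnegative weights with second moment
  $6$. Hence $\P(Z\le-t)\le e^{-t^2/12}$. It follows that $\min(Z,3)$ is
  subgaussian with an absolute constant, and has mean at least $\sqrt8-C\eta$.

  Let $R=\lfloor(1-\eta)q/q_0\rfloor$ and $p_0=\lfloor p/R\rfloor\to\infty$. Tile
  the quadrant by $p_0\times q_0$ blocks. For each integer
  $0\le b\le\eta q/q_0$, consider the chain of blocks with indices $(a,a+b)$,
  $1\le a\le R$. The chains are disjoint and lie in the $p\times q$ rectangle.
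  Paths through successive blocks can be joined, so $L(p,q)$ is at least the sum
  of the blocks' last-passage times along any one chain. By the subgaussian tail
  bound, that sum is at least
  \[
    2p_0R+(\sqrt8-C\eta)R\sqrt{p_0q_0}
  \]
  except with probability $e^{-c\eta^2R}$. The chains are independent, so they
  all fail with probability at most $\exp\{-c\eta^3Rq/q_0\}\le e^{-c'q^2}$.
  Finally, $2p_0R\ge2p-2q$, $R\sqrt{p_0q_0}\sim\sqrt{(1-\eta)pq}$, and
  $q=o(\sqrt{pq})$. Taking $\eta$ small completes the proof.
\end{proof}

So $k$ errors can replace about $\sqrt{kN}$ columns. The next lemma shows that
no array does better, up to a constant. A union bound over the positions of the
errors would lose a logarithm. We avoid this by exchanging the roles of errors
and columns, which leaves a process with only $k$ parameters.

\begin{lemma}
  \label{lem:converse}
  Fix any array and any $k\ge1$, and let $y$ be uniformly random. With
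  probability at least $1-Ce^{-k}$, every staircase with at most $k$ errors has
  height at least $N/2-C\sqrt{kN}$.
\end{lemma}
\begin{proof}
  We may assume $k\le N$. We define states $\zeta_l(i)$, with columns $X_l(i)$,
  for $0\le l\le k$ and $0\le i\le N$. Start from $\zeta_l(0)=(-2l,1)$. At row
  $i$, in increasing order of $l$, set $\zeta_l(i)=G_i(\zeta_l(i-1))$. If
  $l\ge1$ and the column of this state exceeds $X_{l-1}(i)-2$, replace it by
  $(X_{l-1}(i)-2,1)$. Thus we always have
  \[
    \zeta_l(i)\preceq G_i(\zeta_l(i-1)),\qquad X_l(i)\le X_{l-1}(i)-2 .
  \]

  We claim that a staircase with at most $l$ errors in its first $i$ rows has
  $\zeta_l(i)\preceq z_i$. With the convention $z_0=(0,1)$, this holds at $i=0$.
  If row $i$ is labeled correctly, then
  $\zeta_l(i-1)\preceq z_{i-1}\preceq z_i$ by induction, and \eqref{eq:least}
  gives the claim. If row $i$ is an error, then $l\ge1$ and the column of $z_i$
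  is at least $X_{l-1}(i-1)\ge X_l(i-1)+2>X_l(i)$. This proves the claim, so it
  suffices to bound $X_k(N)$ from below.

  Let $B_l(i)$ indicate that $\zeta_l(i-1)$ mispredicts $y_i$. Given
  $y_1,\ldots,y_{i-1}$, each $B_l(i)$ is a fair coin. The shifted columns
  $\widetilde X_l=X_l+2l$ start at zero and satisfy
  \[
    \widetilde X_l(i)=\min\{\widetilde X_l(i-1)+B_l(i),\;\widetilde X_{l-1}(i)\},
  \]
  with the second term omitted for $l=0$. Solving this recursion gives
  \[
    X_k(N)=\frac N2-2k-\max_g Y_g,\qquad
    Y_g=\sum_{i=1}^N\Bigl(\frac12-B_{g(i)}(i)\Bigr),
  \]
  where $g$ ranges over the nondecreasing maps from $\{1,\ldots,N\}$ to
  $\{0,\ldots,k\}$.

  By the Azuma--Hoeffding inequality, $Y_g-Y_{g'}$ is subgaussian with variance
  proxy $\#\{i:g(i)\ne g'(i)\}$, and each $Y_g$ is subgaussian with variance
  proxy $N$. A map $g$ is described by a multiset of $k$ breakpoints in
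  $\{0,\ldots,N\}$. For $0<\epsilon\le1$, round them down to multiples of
  $\lceil\epsilon N/k\rceil$. This changes at most $\epsilon N$ values of $g$,
  and leaves at most
  $\binom{\lfloor k/\epsilon\rfloor+k}{k}\le(2e/\epsilon)^k$ possibilities. The
  tail form of Dudley's inequality \citep[Theorem~8.1.6]{Ver} now gives, with
  probability at least $1-Ce^{-k}$,
  \[
    \max_gY_g\le C\sqrt N\int_0^1\sqrt{k\log(2e/t^2)}\,dt+C\sqrt{kN}
    \le C\sqrt{kN}.
  \]
  Since $k\le\sqrt{kN}$, the lemma follows.
\end{proof}

For periodic arrays we cannot use Lemma~\ref{lem:lpp}, because distant columns
are no longer independent. A scheme that compares only nearby columns is enough.

\begin{lemma}
  \label{lem:pair}
  Fix an integer $\Lambda\ge1$ and $0<\alpha\le1$. Suppose that the rows of the
  array are independent and that their entries in positive columns are fair
  signs. Suppose also that, in each of the first $(\alpha+o(1))N$ rows, any
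  $\Lambda$ consecutive such entries are independent. Then for any fixed labels,
  with probability tending to one as $N\to\infty$, some staircase has
  \[
    \text{height }\ \frac N2\Bigl(1-\frac\alpha\Lambda+o(1)\Bigr)
    \qquad\text{and}\qquad
    \frac N2\Bigl(\frac{\alpha}{\Lambda^2}+o(1)\Bigr)\ \text{ errors}.
  \]
\end{lemma}
\begin{proof}
  Fit row $1$ in column $1$. On the first $(\alpha+o(1))N$ rows we maintain a
  \emph{main} staircase and a \emph{trial} staircase. The main staircase is
  always extended greedily, by $G_i$. Let $\Delta$ be its column minus that of
  the trial staircase.
  \begin{itemize}
  \item When $\Delta=0$, reset the trial staircase to a copy of the main one. If
    they mispredict the next row, the trial staircase stays in its state and
    accepts the error.
  \item When $0<\Delta<\Lambda$, extend the trial staircase greedily as well.
  \item When $\Delta$ reaches $\Lambda$, replace the main staircase by the trial
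    one. This ends a cycle and sets $\Delta=0$.
  \end{itemize}
  From $0$, the gap $\Delta$ moves to $1$ with probability $1/2$. For
  $0<\Delta<\Lambda$ the two staircases read independent signs, so $\Delta$
  moves up or down by one with probability $1/4$ each. In both cases $\Delta^2$
  increases by $1/2$ in expectation. By optional stopping, the cycles have mean
  length $2\Lambda^2$. Their lengths are independent and identically
  distributed, so there are $(\alpha+o(1))N/(2\Lambda^2)$ of them with
  probability tending to one.

  Extend the main staircase greedily over the remaining rows. Its column rises
  by an independent fair coin at each row. Each completed cycle lowers the
  column by $\Lambda$ and adds one error. The law of large numbers gives the
  result.
\end{proof}

We also need the counting bound. If $\F$ has VC dimension $h\le N/2$, the
Sauer--Shelah lemma allows it at most $\sum_{j\le h}\binom Nj$ labelings of any
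$N$ points. For uniformly random labels and $1\le k\le N$, a union bound and
Hoeffding's inequality give
\begin{equation}
  \label{eq:count}
  \P(\err_N\le k)\le2^{-N}\sum_{j\le k}\binom Nj\sum_{j\le h}\binom Nj
  \le\exp\Bigl\{k\log\frac{eN}k-\frac{(N-2h)^2}{2N}\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Throughout, $N=2\lfloor\tau d\rfloor$.

  \emph{Part (a).} Take $\tau=1+\delta$, $h=d$ and
  $k=\lfloor c\delta^2N/\log(1/\delta)\rfloor$ in \eqref{eq:count}. The second
  term in the exponent is at least $(2/9-o(1))\delta^2N$. For a small absolute
  $c$, the first is at most $\delta^2N/9$. This gives the lower bound on
  $1-\overline\xi$. For the other claims, \eqref{eq:cover} shows that the first
  $\min(N,\lfloor2d-d^{2/3}\rfloor)$ labels can be fitted exactly with
  probability tending to one. A classifier chosen from these alone misses each
  remaining label with probability $1/2$. So
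  $\E[\err_N]\le(N-2d)_+/2+o(d)$.

  \emph{Part (c).} The increasing function $2+2\kappa+\sqrt{8\kappa}$ equals
  $2\tau$ at $\kappa_*=\tau-\sqrt{2\tau-1}$. Take $\kappa>\kappa_*$ and
  $k=\lfloor\kappa d\rfloor$. Under $\nu^2$, Lemmas~\ref{lem:lpp}
  and~\ref{lem:tail} show that $\err_N\le k$ with probability tending to one.
  Hence
  \[
    \underline\xi_{\nu^2}(\tau)\ge1-\kappa_*/\tau=\sqrt{2\tau-1}/\tau .
  \]

  Under $\nu^1$, a staircase labeling $f$ consists of at most $d$ constant
  stretches. Fix an integer $b\ge1$. Let $S_0$ be uniform on $\{0,\ldots,b\}$,
  and let $S_i=S_{i-1}+y_i$, except that a step leaving this set is suppressed.
  The chain is stationary, so each step is suppressed with probability
  $1/(b+1)$. On a constant stretch of $f$, the other steps sum to at most $b$ in
  absolute value. Therefore $\sum_iy_if_i$ is at most $bd$ plus the number of
  suppressed steps. Since $\xi=\E\max_f\sum_iy_if_i/N$, we obtain
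  \begin{equation}
    \label{eq:moment}
    \overline\xi_{\nu^1}(\tau)\le ba+\frac1{b+1},\qquad a=\frac1{2\tau}.
  \end{equation}
  In terms of $a$, the middle expression in (c) is the concave function
  $2\sqrt{a(1-a)}$. Put $a_b=1/(b(b+1))$. The right side of \eqref{eq:moment}
  equals $2/(b+1)$ at $a_b$ and $2/(b+2)$ at $a_{b+1}$. On the other hand,
  \[
    2\sqrt{a_b(1-a_b)}=\frac2{b+1}\sqrt{1+\frac{b-1}{b^2}},
  \]
  which is at least $2/(b+1)$, strictly so for $b\ge2$. By concavity, the bound
  \eqref{eq:moment} is strictly smaller than $2\sqrt{a(1-a)}$ on
  $[a_{b+1},a_b)$. These intervals cover $(0,1/2)$.

  \emph{Part (b), $\gamma=1$ or $2$.} Let $\tau=1+\delta$. For $\gamma=1$,
  combine (a) with \eqref{eq:moment} for $b=1$, which gives
  $1-\overline\xi\ge\delta/(2\tau)$. For $\gamma=2$, part (c) gives
  $1-\underline\xi\le1-\sqrt{1-\delta^2/\tau^2}\le\delta^2$. Conversely, by
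  Lemma~\ref{lem:converse}, $\P(\err_N\le\rho N)\to0$ whenever
  $C\sqrt\rho<\delta/(2\tau)$.

  \emph{Part (b), $1<\gamma<2$.} Condition on the $u_i$. For any fixed $\Lambda$
  we may assume that the number $N_1$ of rows with $u_i\le\Lambda^{-\beta}$ is
  $(\Lambda^{-\beta}+o(1))N$. These rows come first, and they have period at
  least $\Lambda$.

  For the upper bound, apply Lemma~\ref{lem:pair} with
  $\Lambda=\lfloor\delta^{-1/(1+\beta)}\rfloor$ and $\alpha=\Lambda^{-\beta}$.
  The height divided by $d$ tends to
  $\tau(1-\Lambda^{-1-\beta})\le(1+\delta)(1-\delta)<1$. So the staircase gives
  a linear labeling, and
  $1-\underline\xi\le\Lambda^{-2-\beta}\le2^{2+\beta}\delta^\gamma$.

  For the lower bound, fix $0<\rho<1$ and put $k=\lfloor\rho N\rfloor$. Now let
  $\Lambda\ge2$ be the least power of two that is at least
  $\rho^{-1/(2+\beta)}$. Every row after the first $N_1$ has period dividing
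  $\Lambda$. Suppose that a staircase of height at most $d$ makes at most $k$
  errors. An error at a row $i>N_1$, made in column $j$, can be removed as
  follows. Give row $i$ the correct state in column $j+1$, and add $\Lambda$ to
  the columns of all later states. The result is a staircase, and by periodicity
  no other prediction changes. Repeating this yields a staircase of height at
  most $d+\Lambda k$, with at most $k$ errors, all in the first $N_1$ rows.

  Let $j_0\le d$ be its column at row $N_1$. By Lemma~\ref{lem:converse}, with
  probability tending to one we must have $j_0\ge N_1/2-C\sqrt{kN_1}$. Next
  apply Lemma~\ref{lem:greedy} to the remaining rows and the columns from $j_0$
  on. Hoeffding's inequality and a union bound over the $d$ possible values of
  $j_0$ show that, with probability tending to one, the final height is at least
  $j_0+(N-N_1)/2-N^{2/3}$. Therefore
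  \[
    d+\Lambda k\ge N/2-C\sqrt{kN_1}-N^{2/3}.
  \]
  Unless $\P(\err_N\le k)\to0$, dividing by $N$ gives
  \[
    \frac\delta{2\tau}\le\Lambda\rho+C\sqrt{\rho\Lambda^{-\beta}}
    \le C\rho^{(1+\beta)/(2+\beta)}=C\rho^{1/\gamma}.
  \]
  This is false for $\rho=c\delta^\gamma$ with $c$ small. Hence
  $1-\overline\xi\ge2c\delta^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exceptions}]
  For the lower bound, it is enough to consider subsequences along which $d/k$
  has a limit in $[0,\infty]$. Fix $\epsilon>0$ and put
  $N=\lfloor2d+2k+(\sqrt8-\epsilon)\sqrt{dk}\rfloor$. Take an array of
  independent fair signs. By Lemmas~\ref{lem:lpp} and~\ref{lem:tail}, the
  probability that some labeling is more than $k$ errors away from every
  staircase of height at most $d$ is at most
  \[
    2^N\exp\{-c'\min(d,k)^2\}.
  \]
  Our assumptions say that $N=o(\min(d,k)^2)$, so this tends to zero. Choose an
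  array for which there is no such labeling. Lemma~\ref{lem:realize} turns it
  into $N$ distinct points of $\R^d$ that are shattered with $k$ exceptions.

  For the upper bound, let $h=d+1$. It suffices to find, on any $N$ points, a
  labeling with $\err_N>k$. Suppose first that $k\le\kappa_0d$, and take
  $N=2h+\lceil C\sqrt{dk\log(d/k)}\rceil$. For a large absolute $C$, and then a
  small absolute $\kappa_0$, we have $N\le3d$ and the right side of
  \eqref{eq:count} is less than one. If $k>\kappa_0d$, we use the standard
  chaining bound for VC classes \citep[Section~8.3]{Ver}. It says that
  $\E\max_f\sum_iy_if(x_i)\le C\sqrt{hN}$ for uniformly random labels, that is,
  $\E[\err_N]\ge N/2-C\sqrt{hN}$. This exceeds $k$ for some
  $N\le2k+C(\sqrt{dk}+d)$. Since $d\le\sqrt{dk/\kappa_0}$, the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calibration}]
  Changing one labeled point changes $\err_N$ by at most one. Hence
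  $\widehat\xi(n_\ell)-\xi(n_\ell)\to0$ in probability, whatever $m$ is. Pass to
  a subsequence along which $\xi(n_\ell)$ tends to a limit $\xi_\ell^\gamma$
  under $\nu^\gamma$, for all $\ell$ and $\gamma=1,2$. If $\widehat h/d\to1$
  under $\nu^\gamma$, the first-order condition for \eqref{eq:hhat} gives in the
  limit
  \[
    \sum_\ell\tau_\ell\Phi'(\tau_\ell)\bigl(\xi_\ell^\gamma-\Phi(\tau_\ell)\bigr)=0 .
  \]
  If this held for both values of $\gamma$, we would have
  $\sum_\ell\tau_\ell\Phi'(\tau_\ell)(\xi^2_\ell-\xi^1_\ell)=0$. By
  Theorem~\ref{thm:main}(a) and (c), every term of that sum is nonpositive and
  at least one is negative.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For linear classifiers and inputs with a density, the dimension fixes the point
at which the deviation curve leaves $1$. It does not fix the exponent with which
the curve leaves, and the possible exponents are exactly those in $[1,2]$. An
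experiment that locates the end of the plateau therefore recovers $d$ to first
order under every density, while one that fits a fixed curve beyond the plateau
does not. The same examples constrain risk bounds. Under $\nu^2$ with fair
labels and $N>2d$ proportional to $d$, the risk of the empirical risk minimizer
exceeds its training error by at least $\sqrt{(d/N)(1-d/N)}-o(1)$ in
expectation.

The main question left open concerns the logarithm in
Theorem~\ref{thm:main}(a) and in the upper bound of
Theorem~\ref{thm:exceptions}. Lemma~\ref{lem:converse} removes it for every
array of signs, and we conjecture that it can be removed for every class of VC
dimension $d$. Our argument needs the states to be almost totally ordered, and
we do not know a substitute for that property in general. We have also not
identified the exact curve under $\nu^2$. The construction in
Lemma~\ref{lem:lpp} keeps only one sign for each pair $(j,l)$, so the true curve
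may lie above $\sqrt{2\tau-1}/\tau$.

Finally, our distributions have strongly dependent coordinates on very different
scales. They say nothing against the approximate agreement that \citet{VLL}
observed between ordinary designs. They do show that any explanation of that
agreement must use more than general position and the dimension.

\end{document}
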